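\documentclass[11pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Bin}{Bin}

\title{Clone-censor-weight on a single waiting list:\\ near-minimax rates and a substitutability dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

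\begin{document}
\maketitle

\begin{abstract}
Patients on a transplant waiting list compete for the same organs, so the target trial of an allocation policy acts on the whole list. We study when this trial can be emulated from one list of $n$ patients observed over $\tau$ allocation rounds. We assume known allocation probabilities, positivity and a variance bound within each round, and place no model on patient trajectories. For priority rules, re-running the allocation on weighted clones estimates waiting-list mortality with error $O(\sqrt{\tau/n})$ and overall survival with error $O(\sqrt{\tau^3/n})$. For large $\tau$ and $n\gtrsim\tau\log\tau$, these rates, capped at one, are minimax over finite populations up to a factor $\sqrt{\log\tau}$. We then prove a dichotomy for policies that combine priority rules with any one Lipschitz, non-wasteful way of sharing organs among finitely many classes. If no patient can gain from the arrival of another, $O(\tau^3)$ patients suffice. Otherwise every estimator needs exponentially many in the worst case. Finally, for fixed $\tau$, independently sampled patients, a logistic allocation model and a smooth priority target, the patient-level bootstrap is valid despite the competition.
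\end{abstract}

\section{Introduction}\label{sec:intro}

A target trial emulation specifies the experiment that would answer a clinical question and reconstructs it from observational data \citep{hernan2016}. The clone-censor-weight (CCW) method does so by following copies of the patients under each strategy and reweighting those who remain compatible with it \citep{cain2010}. \citet{meah2026} recently formalized CCW through admissible sets and stochastic interventions, and proved consistency and bootstrap validity for independent patients. They leave transplant waiting lists open, pointing to the random availability of treatment and to the dependence that a sequence of nested trials would create.\medskip

Waiting lists raise two difficulties. First, the data are dependent, because an organ given to one patient is denied to the others. Second, the intervention is collective. A strategy such as ``transplant within six months'' cannot be offered to everyone, and what an agency actually chooses is an allocation policy. Under a new policy, a patient's chance of a transplant depends on who else would still be waiting. This is itself counterfactual and must be estimated. An error in one round changes who is left for the next, so errors can compound even when all inverse probability weights are bounded.\medskip

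Allocation policies are commonly assessed with simulators \citep[e.g.][]{deferrante2025}. Weighted estimators that account for limited supply were developed by \citet{boatman2018} and by \citet{sarvet2020}, the latter for independent patients and constraints that hold in expectation. \citet{sarvet2024} treat a single cluster of competing patients at one time point and name the longitudinal case as future work. \citet{munro2025} estimates global effects in a single market by running a weighted version of its mechanism, with asymptotic theory for a fixed number of cutoffs under smoothness conditions. \citet{lee2026} estimate treatment effects from randomized priority queues. To our knowledge, none of these works determines how large a list must be as the number of rounds grows, or which policies can be evaluated from a list of reasonable size.\medskip

This work answers both questions in the worst case over finite populations, under known allocation probabilities, positivity and a within-round variance bound. For priority rules, weighted lotteries and substitutable class rules, we bound the error of CCW in finite samples without any condition on the trajectories (Theorem~\ref{thm:upper}). For priority rules, the list size needed to estimate survival to a small fixed accuracy grows as the \emph{cube} of the number of rounds, up to a logarithm (Theorem~\ref{thm:lower}). Our main result identifies the boundary of this polynomial behavior (Theorem~\ref{thm:dichotomy}). Add to the priority rules any one Lipschitz, non-wasteful rule on finitely many classes. The required size stays cubic if that rule is substitutable, and is at least exponential if it is not. The distinction separates familiar policies: with priority inside groups, fixed quotas are on the polynomial side, while quotas proportional to the numbers waiting are on the exponential side.\medskip

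Several ingredients come from other fields. Substitutability is the classical condition for stable matching \citep{kelso1982,hatfield2005}. The principle that a monotone, mass-preserving map does not enlarge a perturbation appears in \citet{crandall1980} and in the vacancy chains of \citet{blum1997}. \citet{dong2026} show that such stability characterizes substitutable choice in a single admission round, and \citet{mayr1992} draw a related distinction between circuits that can and cannot copy a signal. Our polynomial lower bound uses moment matching \citep{lepski1999,cai2011}. What we add is the statistical theory: the propagation of censoring noise through many dependent rounds, and lower bounds that apply to every estimator.\medskip

Section~\ref{sec:setting} sets up the problem and Section~\ref{sec:consistency} studies the estimator. Section~\ref{sec:limits} gives the lower bounds and the dichotomy. Section~\ref{sec:bootstrap} justifies the bootstrap in a smooth model with a fixed number of rounds. All proofs are in the appendices.

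\section{Setting}\label{sec:setting}

\subsection{General notations}

There are $n$ patients and $\tau$ allocation rounds. A round distributes a batch of interchangeable organs, possibly a single one. Vectors in $\R^n$ are indexed by patients, and their products, quotients, absolute values and inequalities are taken coordinatewise. We write $\|\cdot\|_1$ for the $\ell_1$ norm and $\rms{X}=(\E X^2)^{1/2}$.

Let $H_{i,t}$ be the history that patient $i$ has at round $t$ if not transplanted earlier. It contains listing, covariates and death, and is otherwise arbitrary. Let $A_{i,t}\in\{0,1\}$ indicate an observed transplant in round $t$. Each patient has at most one, in round $J_i$, with $J_i=\infty$ if there is none. Put $R_{i,t}=\one\{J_i\ge t\}$. We observe $J_i$, an outcome $Y_i\in[0,1]$, and $H_{i,t}$ as long as $R_{i,t}=1$.

\subsection{Admissible patients and allocation rules}

Let $\Omega_t$ be the set of histories for which the target policy admits a transplant in round $t$. It excludes patients who are dead or not yet listed. We describe a list by a vector $w\in\R_+^n$. For a real list, $w_i$ indicates that patient $i$ has not yet been transplanted. For a list of clones, it is a weight.

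\begin{dfn}[Allocation policy]
A \emph{rule} for round $t$ is a measurable map $q_t:\R_+^n\to[0,1]^n$ such that $q_{i,t}(w)=0$ when $H_{i,t}\notin\Omega_t$, and such that $wq_t(w)$ can be computed from $w$ and the histories $H_{j,t}$ with $w_j>0$. A \emph{policy} is a sequence $q=(q_1,\dots,q_\tau)$ of rules. Given caps $\bar q_t\le1$ with $q_{i,t}(w)\le\bar q_t$ for all $i$ and $w$, its \emph{effective horizon} is
\[
T=\max\Big\{1,\sum_{t=1}^\tau\bar q_t\Big\}\le\tau .
\]
\end{dfn}

The number $q_{i,t}(w)$ is the chance that patient $i$, if waiting, receives an organ when the list is $w$. A policy that does not depend on $w$ is a stochastic intervention in the usual sense. We consider two families of rules that do depend on it.

\begin{dfn}[Cutoff rule]
The admissible patients are divided by their histories into queues $I_1,\dots,I_K$, with supplies $s_1,\dots,s_K\ge0$. Each has a continuous nondecreasing function $g_i:[0,1]\to[0,1]$ with $g_i(0)=0$. For $i\in I_k$, the rule is $q_{i,t}(w)=g_i(c_k(w))$, where $c_k(w)$ is the largest $c\in[0,1]$ such that $\sum_{j\in I_k}w_jg_j(c)\le s_k$.
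\end{dfn}

\begin{ex}[Priority rule]
Rank each queue by any function of the history, break ties by label, and hand out an integer supply from the top. This is the cutoff rule with $g_i(c)=\min\{1,(nc-r_i+1)_+\}$, where $r_i$ is the rank. Only the order of the patients with positive weight matters. Sickest-first and first-come-first-served are of this form, and the ranking may change arbitrarily between rounds.
\end{ex}

\begin{ex}[Weighted lottery]\label{ex:lottery}
Take $g_i(c)=c\,\gamma_t(H_{i,t})$ with $0\le\gamma_t\le\bar q_t$. Chances are proportional to $\gamma_t$, as in the interventions of \citet{sarvet2020}. If each of $O(n)$ organs forms its own round and $\bar q_t=O(1/n)$, then $T=O(1)$.
\end{ex}

\begin{dfn}[Class rule and substitutability]
A \emph{sharing function} on $K$ classes is a map $\phi:\R_+^K\to[0,1]^K$ such that $x\mapsto x\phi(x)$ is Lipschitz and no organ is wasted:
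\[
\ip{x}{\phi(x)}=\min\{1,\|x\|_1\}.
\]
By convention $\phi_k(x)=1$ when $x_k=0$. A \emph{class rule} with integer supply $s\ge1$ divides the admissible patients by their histories into classes $I_1,\dots,I_K$ and sets $q_{i,t}(w)=\phi_k(x)$ for $i\in I_k$, where $x_l=\sum_{j\in I_l}w_j/s$. The rule and $\phi$ are \emph{substitutable} if $x\le x'$ implies $\phi(x')\le\phi(x)$.
\end{dfn}

In words, substitutability says that adding patients to the list never improves the chance of someone already on it.

\begin{ex}[Fixed and proportional quotas]\label{ex:quota}
Suppose organs are divided between two groups, and urgent patients go first in the first group. If the quotas are fixed in advance, this is a cutoff rule with two queues. Now let the quotas be proportional to the numbers waiting. Write $x_1,x_2$ for the urgent and non-urgent masses of the first group, and $x_3$ for the second group. The first group receives $z=(x_1+x_2)/\max\{1,\|x\|_1\}$, of which $\min\{x_1,z\}$ goes to urgent patients. This defines a sharing function with $\phi_1(1,0,1)=1/2$ and $\phi_1(1,1,1)=2/3$, so it is not substitutable. Non-urgent arrivals help the urgent members of their own group.
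\end{ex}

\subsection{Causal inference framework}

\paragraph{Potential outcomes.} Let $Y_i(t)\in[0,1]$ be the outcome of patient $i$ if transplanted in round $t$, and $Y_i(\infty)$ the outcome without transplant. Examples are survival to the end of follow-up and a rescaled restricted survival time. The \emph{population} is the collection of all $H_{i,t}$ and $Y_i(t)$. Patients thus affect each other only through the allocation. Until Section~\ref{sec:bootstrap}, the population and the target supplies are fixed, and all probabilities are conditional on them.

\paragraph{Causal target.} The target trial applies $q$ to the real list. In round $t$, if $w$ indicates the patients not yet transplanted, recipients are drawn with marginal probabilities $wq_t(w)$. No draw is needed for a priority rule. Otherwise we allow any lottery whose indicators satisfy inequality~\eqref{eq:dep} below. For instance, the rounding scheme of \citet{srinivasan2001} satisfies it with $\kappa=2$ and respects an integer supply. With $J_i^q$ the resulting round of patient $i$, our estimands are
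\[
S^q=\E\Big[\frac1n\sum_{i=1}^nY_i(J_i^q)\Big],\qquad
M^q=\E\Big[\frac1n\sum_{i=1}^n\one\{J_i^q=\infty\}\big(1-Y_i(\infty)\big)\Big].
\]
For a survival indicator, these are overall survival and waiting-list mortality. Bounds for a contrast between two policies follow by the triangle inequality.

\paragraph{Identification assumptions.} Let $\cF_{t-1}$ be the information recorded on the whole list before the recipients of round $t$ are chosen, including the organs available. Define
\[
p_{i,t}=\bbP(A_{i,t}=1\mid\cF_{t-1}),\qquad G_{i,t}=\prod_{l<t}(1-p_{i,l}).
\]

\begin{ass}[Consistency and ignorability]\label{ass:ign}
We have $Y_i=Y_i(J_i)$, and $p_t$ is a known function of the data recorded before the recipients of round $t$ are chosen.
\end{ass}

\begin{ass}[Dependence within a round]\label{ass:dep}
For some $\kappa\ge1$, almost surely and for all $f\in\R^n$,
\begin{equation}\label{eq:dep}
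\Var\big(\ip{f}{A_t}\mid\cF_{t-1}\big)\le\kappa\sum_if_i^2\Var(A_{i,t}\mid\cF_{t-1}).
\end{equation}
\end{ass}

\begin{ass}[Positivity]\label{ass:pos}
For some $\ve\in(0,1]$, almost surely, $R_{i,t}=1$ implies $G_{i,t+1}\ge\ve$. If moreover $H_{i,t}\in\Omega_t$, then $G_{i,t}\,p_{i,t}\ge\ve\bar q_t/T$.
\end{ass}

Since $p_t$ is conditional on the potential outcomes, Assumption~\ref{ass:ign} excludes unmeasured confounding. It allows a patient's probability to depend on the past of every other patient. Assumption~\ref{ass:dep} holds with $\kappa=1$ for independent decisions. Splitting $f$ into positive and negative parts shows that it holds with $\kappa=2$ whenever the indicators have nonpositive covariances. In particular, it is automatic when each round has one organ. In Assumption~\ref{ass:pos}, the factor $\bar q_t/T$ reflects that the probability of a single transplant has to be spread over the rounds.

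\section{Consistency of clone-censor-weight on a waiting list}\label{sec:consistency}

\subsection{Definition of the estimators}

We clone the whole list and run the target policy on the clones. A clone that should keep waiting is censored when its patient is transplanted in the data, and the remaining clones are reweighted. The next round is allocated \emph{on the weighted list}. Starting from $w_1=\one$, set
\begin{equation}\label{eq:weights}
\hat q_t=q_t(w_t),\qquad w_{t+1}=w_t(1-\hat q_t)\,\frac{1-A_t}{1-p_t}.
\end{equation}
With the convention $0/0=0$, the estimators are
\[
\hat S^q=\frac1n\sum_{i=1}^n\Big(\sum_{t=1}^\tau\frac{w_{i,t}\hat q_{i,t}A_{i,t}}{p_{i,t}}+w_{i,\tau+1}\Big)Y_i,
\qquad
\hat M^q=\frac1n\sum_{i=1}^nw_{i,\tau+1}(1-Y_i).
\]
They use only observed data, because $w_{i,t}>0$ implies $R_{i,t}=1$. The construction follows the recursive weighting of \citet{sarvet2020} and the weighted mechanism of \citet{munro2025}.

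\subsection{Consistency results}

\begin{thm}\label{thm:upper}
Suppose that each round of $q$ is a cutoff rule with at most $K$ queues or a substitutable class rule with at most $K$ classes. Under Assumptions~\ref{ass:ign}--\ref{ass:pos}, for every population,
\[
\rms{\hat M^q-M^q}\le3\sqrt{\frac{\kappa KT}{n\ve}},\qquad
\rms{\hat S^q-S^q}\le6\sqrt{\frac{\kappa KT^3}{n\ve}}.
\]
\end{thm}

The proof is in Appendix~\ref{app:upper}. No Markov property, score density or large-list limit is required, and Chebyshev's inequality turns the bounds into finite-sample confidence intervals. The number of rounds enters only through $T$. In Example~\ref{ex:lottery} with $K$ and $\ve$ fixed, the rate is therefore $n^{-1/2}$, although every organ starts its own nested trial and has its own estimated cutoff.

\begin{rem}\label{rem:fixed}
If $q$ does not depend on $w$, the same proof gives $\rms{\hat S^q-S^q}\le2\sqrt{\kappa T/(n\ve)}$. The additional factor $T$ in Theorem~\ref{thm:upper} is due to competition under the target policy.
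\end{rem}

The probabilities may also be fitted on external data or on earlier rounds.

\begin{prp}\label{prp:estimated}
Let $q$ be as in Theorem~\ref{thm:upper}, and assume $Y_i=Y_i(J_i)$ and Assumption~\ref{ass:dep}. Compute the estimators with $\cF_{t-1}$-measurable probabilities $\hat p_t$ that satisfy Assumption~\ref{ass:pos} in place of $p_t$. With $\delta=\rms{n^{-1}\sum_{i,t}R_{i,t}|\hat p_{i,t}-p_{i,t}|}$,
\[
\rms{\hat M^q-M^q}\le\frac{4\sqrt{\kappa KT/n}+\delta}{\ve},\qquad
\rms{\hat S^q-S^q}\le\frac{7\sqrt{\kappa KT^3/n}+3T\delta}{\ve}.
\]
\end{prp}

\section{Which allocation policies can be evaluated}\label{sec:limits}

Fix $\kappa\ge2$ and $\ve\le1/16$. For a family $\cC$ of rules, define
\[
\mathfrak R_S(n,\tau,\cC)=\sup_q\ \inf_{\tilde S}\ \sup\ \E|\tilde S-S^q|.
\]
The first supremum is over policies with $\tau$ rounds and rules in $\cC$. The infimum is over all estimators, which may use the policy and the probabilities $p_t$. The last supremum is over populations of size $n$ and observed allocations satisfying Assumptions~\ref{ass:ign}--\ref{ass:pos}. We define $\mathfrak R_M$ in the same way.

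\subsection{Lower bounds for priority rules}

\begin{thm}\label{thm:lower}
Let $\cC_K$ be the family of priority rules with at most $K$ queues. There are absolute constants $c,C>0$ such that, if $\tau\ge C$ and $n\ve\ge CK\tau\log(K\tau)$, then
\[
\mathfrak R_M(n,\tau,\cC_K)\ge c\sqrt{\frac{K\tau}{n\ve\log(K\tau)}},\qquad
\mathfrak R_S(n,\tau,\cC_K)\ge c\min\Bigg\{1,\sqrt{\frac{K\tau^3}{n\ve\log(K\tau)}}\Bigg\}.
\]
\end{thm}

In this range and for bounded $\kappa$, CCW truncated to $[0,1]$ is thus minimax up to a factor $\sqrt{\log(K\tau)}$, jointly in $n$, $\tau$, $K$ and $\ve$.

The cube has a simple interpretation. Ignoring logarithms, each of $\tau$ rounds can leave an uncertainty of $\sqrt{n/\tau}$ in the number of patients unserved. Because a shortage cannot be negative, these uncertainties can add up to $\sqrt{n\tau}$ without cancelling. Each unserved patient may then displace another, who displaces a third, and so on for $\tau$ rounds.

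\subsection{The substitutability dichotomy}

For a sharing function $\phi$, let $\cC(\phi)$ consist of the priority rules with one queue together with the class rules that use $\phi$.

\begin{thm}\label{thm:dichotomy}
Let $\phi$ be any sharing function on $K$ classes.
\begin{enumerate}
\item If $\phi$ is substitutable, then $\mathfrak R_S(n,\tau,\cC(\phi))\le6\sqrt{\kappa K\tau^3/(n\ve)}$ for all $n$ and $\tau$.
\item If $\phi$ is not substitutable, there are $c>0$ and $n_0$, depending only on $\phi$ and $\kappa$, such that
\[
\mathfrak R_S(n,\tau,\cC(\phi))\ge c\qquad\text{whenever }n_0\le n\le e^{c\tau}.
\]
\end{enumerate}
\end{thm}

Both theorems are proved in Appendix~\ref{app:lower}. Together they leave no intermediate case. For a small enough fixed accuracy, the required list size either lies between constant multiples of $\tau^3/\log\tau$ and $\tau^3$, or is at least exponential in $\tau$. Any violation of substitutability, however small or localized, gives the second case. This includes the proportional quotas of Example~\ref{ex:quota}.

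\begin{rem}
The exponential bound is not the familiar growth of products of weights. With $\ve=1/16$, the construction has independent observed allocations and inverse probability weights of at most $16$. By Remark~\ref{rem:fixed}, every ordinary stochastic intervention with the same admissible sets can be evaluated from those data with error $O(\sqrt{\tau/n})$. The difficulty comes from the target policy, which amplifies an undetectable change in the list.
\end{rem}

\section{Bootstrap-based inference}\label{sec:bootstrap}

The preceding bounds protect against the worst population and will often be conservative. In practice one would fit a pooled logistic regression on the same list and resample patients, which ignores the competition in the data. We show that this is valid in a regular model with $\tau$ fixed. Consistency, $Y_i=Y_i(J_i)$, is maintained.

\begin{ass}[Noisy ranking]\label{ass:logit}
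The patients $((H_{i,t})_t,Y_i(\cdot))$ are i.i.d., and the $U_{i,t}$ are i.i.d.\ standard logistic variables independent of them. The indicator $Z_{i,t}$ of being listed and a bounded covariate vector $X_{i,t}$ are functions of $H_{i,t}$, and
\[
A_{i,t}=R_{i,t}Z_{i,t}\one\{U_{i,t}\le a_{n,t}+\beta_0^\top X_{i,t}\}.
\]
The thresholds $a_n\in\R^\tau$ may depend on all these variables, and converge in probability to a constant $a_0$. The pooled logistic model with one intercept per round has nonsingular information $\mathcal I$ at $(a_0,\beta_0)$.
\end{ass}

For example, if a fixed number of organs goes to the listed patients with the largest $\beta_0^\top X_{i,t}-U_{i,t}$, then $a_{n,t}$ is determined by an order statistic of the current list.

Let the target policy give $\lfloor n\bar s_t\rfloor$ organs in round $t$ by decreasing order of a score $\rho_t=\rho_t(H_t)$. The score is $-\infty$ for inadmissible patients, who include the unlisted ones. For cutoffs $c\in\R^\tau$, put
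\[
J(c)=\inf\{t:\rho_t>c_t\},\qquad\theta(c)=\E\,Y(J(c)),\qquad m_t(c)=\bbP(J(c)=t).
\]

\begin{ass}[Smooth target]\label{ass:smooth}
The scores have no atoms in $\R$. There is $c_0\in\R^\tau$ with $m(c_0)=\bar s$, the maps $\theta$ and $m$ are differentiable at $c_0$, and the Jacobian $\dot m(c_0)$ is invertible.
\end{ass}

Let $\hat S$ be the estimator of Section~\ref{sec:consistency} with probabilities from this pooled logistic regression. Obtain $\hat S^*$ by resampling $n$ patients with replacement, refitting the regression and re-running \eqref{eq:weights} with the same supplies.

\begin{thm}\label{thm:bootstrap}
Under Assumptions~\ref{ass:logit} and~\ref{ass:smooth}, there are constants $v'\le v$, depending on the thresholds only through $a_0$, such that:
\begin{enumerate}
\item $\sqrt n(\hat S-\theta(c_0))$ converges in law to $\mathcal N(0,v)$;
\item given the data, the law of $\sqrt n(\hat S^*-\hat S)$ converges weakly in probability to $\mathcal N(0,v)$;
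\item $\sqrt n(\hat S-S^q)$ converges in law to $\mathcal N(0,v')$, where $S^q$ is the estimand of the sampled population.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:bootstrap}. When $v>0$, percentile intervals are therefore asymptotically exact for the large-list value $\theta(c_0)$ and conservative for the list at hand. The correction for estimated cutoffs and the conservativeness have static counterparts in \citet{munro2025}. The additional point here is that the round intercepts absorb the dependence created by the observed allocation.

\section{Discussion}

Cloning remains usable when treatment is rationed, provided that the allocation is re-run on the weighted clones. For the families studied here, whether a list of polynomial size suffices in the worst case is decided by substitutability. This property can be checked from the policy before any data are examined.\medskip

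The results have limits. The lower bounds use specially constructed populations and admissibility schedules, so they rule out uniform guarantees without showing that a given registry is hard. A factor $\sqrt{\log(K\tau)}$ separates Theorems~\ref{thm:upper} and~\ref{thm:lower}. We have not modeled loss to follow-up or changes in listing behavior caused by the policy. Finally, positivity requires real randomness in the observed allocation, and fails if the organs on offer and the recorded histories determine the recipients.

\begin{thebibliography}{99}

\bibitem[Blum et~al.(1997)]{blum1997}
Blum, Y., Roth, A.~E., and Rothblum, U.~G. (1997). Vacancy chains and equilibration in senior-level labor markets. \emph{Journal of Economic Theory}, 76:362--411.

\bibitem[Boatman and Vock(2018)]{boatman2018}
Boatman, J.~A. and Vock, D.~M. (2018). Estimating the causal effect of treatment regimes for organ transplantation. \emph{Biometrics}, 74:1407--1416.

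\bibitem[Bogdanov et~al.(2016)]{bogdanov2016}
Bogdanov, A., Ishai, Y., Viola, E., and Williamson, C. (2016). Bounded indistinguishability and the complexity of recovering secrets. In \emph{CRYPTO 2016}.

\bibitem[Cai and Low(2011)]{cai2011}
Cai, T.~T. and Low, M.~G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39:1012--1041.

\bibitem[Cain et~al.(2010)]{cain2010}
Cain, L.~E., Robins, J.~M., Lanoy, E., Logan, R., Costagliola, D., and Hern\'an, M.~A. (2010). When to start treatment? A systematic approach to the comparison of dynamic regimes using observational data. \emph{International Journal of Biostatistics}, 6(2).

\bibitem[Crandall and Tartar(1980)]{crandall1980}
Crandall, M.~G. and Tartar, L. (1980). Some relations between nonexpansive and order preserving mappings. \emph{Proceedings of the American Mathematical Society}, 78:385--390.

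\bibitem[de~Ferrante et~al.(2025)]{deferrante2025}
de~Ferrante, H.~C., Laguna~Goya, R., Smeulders, B. M.~L., Spieksma, F. C.~R., and Tieken, I. (2025). The ETKidney simulator: a discrete event simulator to assess the impact of alternative kidney allocation rules in Eurotransplant. arXiv:2502.15001.

\bibitem[Dong et~al.(2026)]{dong2026}
Dong, E., Garg, N., and Dean, S. (2026). Capacity constraints make admissions processes less predictable. arXiv:2601.11513.

\bibitem[Hatfield and Milgrom(2005)]{hatfield2005}
Hatfield, J.~W. and Milgrom, P.~R. (2005). Matching with contracts. \emph{American Economic Review}, 95:913--935.

\bibitem[Hern\'an and Robins(2016)]{hernan2016}
Hern\'an, M.~A. and Robins, J.~M. (2016). Using big data to emulate a target trial when a randomized trial is not available. \emph{American Journal of Epidemiology}, 183:758--764.

\bibitem[Kelso and Crawford(1982)]{kelso1982}
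Kelso, A.~S. and Crawford, V.~P. (1982). Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 50:1483--1504.

\bibitem[Lee et~al.(2026)]{lee2026}
Lee, J., Sundberg, J., Welle, P., and Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.

\bibitem[Lepski et~al.(1999)]{lepski1999}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253.

\bibitem[Mayr and Subramanian(1992)]{mayr1992}
Mayr, E.~W. and Subramanian, A. (1992). The complexity of circuit value and network stability. \emph{Journal of Computer and System Sciences}, 44:302--323.

\bibitem[Meah et~al.(2026)]{meah2026}
Meah, I., Voinot, C., Michiels, S., Simon-Tillaux, N., Jouffroy-Zeller, C., Vaz-Luis, I., Berenfeld, C., and Petit, F. (2026). Formalization and consistency of clone-censor-weight. arXiv:2610.12377.

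\bibitem[Munro(2025)]{munro2025}
Munro, E. (2025). Causal inference under interference through designed markets. arXiv:2504.07217.

\bibitem[Paturi(1992)]{paturi1992}
Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. In \emph{STOC 1992}, pages 468--474.

\bibitem[Sarvet et~al.(2024)]{sarvet2024}
Sarvet, A.~L., Laurendeau, J.~D., and Stensrud, M.~J. (2024). Optimal regimes with limited resources. arXiv:2403.19842.

\bibitem[Sarvet et~al.(2020)]{sarvet2020}
Sarvet, A.~L., Wanis, K.~N., Young, J., Hernandez-Alejandro, R., Hern\'an, M.~A., and Stensrud, M.~J. (2020). Causal inference with limited resources: proportionally-representative interventions. arXiv:2002.11846.

\bibitem[Srinivasan(2001)]{srinivasan2001}
Srinivasan, A. (2001). Distributions on level-sets with applications to approximation algorithms. In \emph{FOCS 2001}, pages 588--597.

\bibitem[van~der Vaart and Wellner(1996)]{vdvw1996}
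van~der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

\end{thebibliography}

\appendix

\section{Appendix to Section~\ref{sec:consistency}}\label{app:upper}

We compare both the cloned list and the target trial with the deterministic list
\[
u_1=\one,\qquad q_t^*=q_t(u_t),\qquad u_{t+1}=u_t(1-q_t^*).
\]
Write $I_{t,1},\dots,I_{t,K}$ for the queues or classes of round $t$. Since the population is fixed, these sets and the vectors $q_t^*$ are nonrandom.

\subsection{Stability of the allocation}

\begin{lem}[One round]\label{lem:round}
For a cutoff rule or a substitutable class rule, and all $u,w\in\R_+^n$,
\[
\big\|w\,\big(q_t(w)-q_t(u)\big)\big\|_1\le\sum_{k=1}^K\Big|\sum_{i\in I_{t,k}}q_{i,t}(u)(w_i-u_i)\Big|.
\]
\end{lem}

\begin{proof}
For a cutoff rule, it is enough to treat one queue, with supply $s$. If $c(w)>c(u)$, then $q_t(w)\ge q_t(u)$ and $c(u)<1$. By continuity $\ip{u}{q_t(u)}=s\ge\ip{w}{q_t(w)}$, so
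\[
\ip{w}{q_t(w)-q_t(u)}\le\ip{u-w}{q_t(u)}.
\]
If $c(w)<c(u)$, then $q_t(w)\le q_t(u)$ and $\ip{w}{q_t(w)}=s\ge\ip{u}{q_t(u)}$, so $\ip{w}{q_t(u)-q_t(w)}\le\ip{w-u}{q_t(u)}$. If the cutoffs agree, the left side of the lemma is zero.

For a class rule, let $x,x'$ be the class masses of $u,w$ divided by $s$. Put $y=\max(x,x')$ and $\mu(x)=\min\{1,\|x\|_1\}$. Substitutability gives $(\phi(x)-\phi(x'))_+\le\phi(x)-\phi(y)$. Hence
\begin{align*}
\ip{x'}{|\phi(x')-\phi(x)|}
&=2\ip{x'}{(\phi(x)-\phi(x'))_+}+\mu(x')-\ip{x'}{\phi(x)}\\
&\le2\ip{y}{\phi(x)-\phi(y)}+\mu(x')-\ip{x'}{\phi(x)}\\
&=\ip{2y-x-x'}{\phi(x)}+\mu(x)+\mu(x')-2\mu(y)\\
&\le\ip{|x'-x|}{\phi(x)}.
\end{align*}
Multiplying by $s$ gives the claim.
\end{proof}

For a sequence of lists $w=(w_1,\dots,w_{\tau+1})$, define
\[
F_S(w)=\sum_{t=1}^\tau\ip{w_tq_t(w_t)}{Y(t)}+\ip{w_{\tau+1}}{Y(\infty)},\qquad
F_M(w)=\ip{w_{\tau+1}}{1-Y(\infty)}.
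\]

\begin{lem}[Many rounds]\label{lem:stability}
Let $q$ be as in Theorem~\ref{thm:upper}. Let $w_t\in\R_+^n$ be random vectors with $w_1=\one$ and
\[
w_{t+1}=w_t\big(1-q_t(w_t)\big)+\xi_t+b_t .
\]
Suppose that $(\xi_t)$ is a martingale difference sequence with $\E\ip{f}{\xi_t}^2\le\kappa\sum_if_i^2\E\xi_{i,t}^2$ for all $f\in\R^n$. Put $V=\sum_{i,t}\E\xi_{i,t}^2$ and $\beta=\sum_t\|b_t\|_1$. Then
\begin{align*}
\rms{F_M(w)-F_M(u)}&\le2\sqrt{\kappa KTV}+\rms\beta,\\
\rms{F_S(w)-F_S(u)}&\le3T\sqrt{\kappa KTV}+2T\rms\beta .
\end{align*}
\end{lem}

\begin{proof}
\emph{Step 1: the linear part of the error.} Define $e_1=0$ and $e_{t+1}=(1-q_t^*)e_t+\xi_t$, and put
\[
\eta_t=\sum_k\Big|\sum_{i\in I_{t,k}}q_{i,t}^*e_{i,t}\Big|,\qquad\eta=\sum_t\eta_t .
\]
We have $q_{i,t}^*e_{i,t}=\sum_{l<t}\pi_{i,l,t}\,\xi_{i,l}$, where $\pi_{i,l,t}=q_{i,t}^*\prod_{l<j<t}(1-q_{i,j}^*)$. These coefficients are nonrandom, with $\pi_{i,l,t}\le\bar q_t$ and $\sum_{t>l}\pi_{i,l,t}\le1$. By orthogonality of martingale differences,
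\[
\E\Big(\sum_{i\in I_{t,k}}q_{i,t}^*e_{i,t}\Big)^2\le\kappa\bar q_tV_{t,k},\qquad
V_{t,k}=\sum_{l<t}\sum_{i\in I_{t,k}}\pi_{i,l,t}\,\E\xi_{i,l}^2 ,
\]
and $\sum_{t,k}V_{t,k}\le V$. The Minkowski and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:eta}
\rms\eta\le\sum_{t,k}\sqrt{\kappa\bar q_tV_{t,k}}\le\sqrt{\kappa KTV}.
\end{equation}

\emph{Step 2: the nonlinear part does not compound.} Let $\Delta_t=w_t-u_t-e_t$ and $d_t=w_t(q_t(w_t)-q_t^*)$. Then $\Delta_1=0$ and
\[
\Delta_{t+1}=(1-q_t^*)\Delta_t-d_t+b_t .
\]
Lemma~\ref{lem:round} gives $\|d_t\|_1\le\eta_t+\ip{q_t^*}{|\Delta_t|}$. Therefore
\[
\|\Delta_{t+1}\|_1\le\ip{1-q_t^*}{|\Delta_t|}+\|d_t\|_1+\|b_t\|_1\le\|\Delta_t\|_1+\eta_t+\|b_t\|_1 .
\]
On every realization, it follows that
\begin{equation}\label{eq:path}
\max_t\|\Delta_t\|_1\le\eta+\beta,\qquad\sum_t\|d_t\|_1\le\eta+T(\eta+\beta).
\end{equation}

\emph{Step 3: mortality.} We have $F_M(w)-F_M(u)=\ip{e_{\tau+1}+\Delta_{\tau+1}}{1-Y(\infty)}$. The term in $e_{\tau+1}$ is a linear combination of the $\xi_{i,t}$ with nonrandom coefficients in $[0,1]$, so its $L^2$ norm is at most $\sqrt{\kappa V}$. The first bound follows from \eqref{eq:eta} and \eqref{eq:path}.

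\emph{Step 4: survival.} Define nonrandom vectors in $[0,1]^n$ by $v_{\tau+1}=Y(\infty)$ and $v_t=q_t^*Y(t)+(1-q_t^*)v_{t+1}$. Then
\[
\ip{w_tq_t(w_t)}{Y(t)}+\ip{w_{t+1}}{v_{t+1}}=\ip{w_t}{v_t}+\ip{d_t}{Y(t)-v_{t+1}}+\ip{\xi_t+b_t}{v_{t+1}}.
\]
Summing over $t$ and using $F_S(u)=\ip{\one}{v_1}$ yields
\begin{equation}\label{eq:value}
F_S(w)-F_S(u)=\sum_t\ip{d_t}{Y(t)-v_{t+1}}+\sum_t\ip{\xi_t+b_t}{v_{t+1}}.
\end{equation}
By \eqref{eq:path}, its $L^2$ norm is at most $(1+T)(\rms\eta+\rms\beta)+\sqrt{\kappa V}$. We conclude with \eqref{eq:eta} and $T\ge1$.
\end{proof}

\subsection{Proofs of the error bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{The target trial.} Let $w_t$ indicate the patients not yet transplanted in the trial, and $A_t^q$ its recipients. Lemma~\ref{lem:stability} applies with $b_t=0$ and $\xi_t=w_tq_t(w_t)-A_t^q$. Here $V\le\E\sum_{i,t}A_{i,t}^q\le n$. Since $\E F_M(w)=nM^q$ and $\E F_S(w)=nS^q$,
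\begin{equation}\label{eq:trial}
|nM^q-F_M(u)|\le2\sqrt{\kappa KTn},\qquad|nS^q-F_S(u)|\le3T\sqrt{\kappa KTn}.
\end{equation}

\emph{The cloned list.} Now let $w_t$ be given by \eqref{eq:weights}. By Assumption~\ref{ass:dep}, Lemma~\ref{lem:stability} applies with $b_t=0$ and $\xi_t=w_t(1-\hat q_t)(p_t-A_t)/(1-p_t)$. The process $W_{i,t}=R_{i,t}/G_{i,t}$ is a martingale starting at one and bounded by $1/\ve$. As $w_{i,t}\le W_{i,t}$, we have $|\xi_{i,t}|\le|W_{i,t+1}-W_{i,t}|$. Hence
\[
V\le\sum_i(\E W_{i,\tau+1}^2-1)\le n(1/\ve-1),\qquad\sqrt V+\sqrt n\le\sqrt{2n/\ve}.
\]
By consistency $n\hat M^q=F_M(w)$. Lemma~\ref{lem:stability} and \eqref{eq:trial} give the first bound, since $2\sqrt2\le3$.

For survival, put $\zeta_{i,t}=w_{i,t}\hat q_{i,t}/p_{i,t}$, which is at most $T/\ve$ by Assumption~\ref{ass:pos}. Then
\[
n\hat S^q-F_S(w)=\sum_{t,i}\zeta_{i,t}Y_i(t)(A_{i,t}-p_{i,t}).
\]
This is a sum of martingale differences. Its second moment is at most
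\[
\kappa\,\E\sum_{i,t}\zeta_{i,t}^2p_{i,t}\le\frac{\kappa T}\ve\,\E\sum_{i,t}w_{i,t}\hat q_{i,t}\le\frac{\kappa Tn}\ve,
\]
because $\E\sum_tw_{i,t}\hat q_{i,t}=1-\E w_{i,\tau+1}$. Adding the three errors gives the second bound, since $3\sqrt2+1\le6$.

If $q$ does not depend on $w$, then $d_t=0$ in \eqref{eq:value}. In that case $nS^q=F_S(u)$, and $\rms{F_S(w)-F_S(u)}\le\sqrt{\kappa n/\ve}$ for the cloned list. This proves Remark~\ref{rem:fixed}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:estimated}]
Put $z_t=w_t(1-\hat q_t)/(1-\hat p_t)$ and $\zeta_t=w_t\hat q_t/\hat p_t$. Positivity for $\hat p$ gives $z_t\le R_t/\ve$ and $\zeta_t\le R_tT/\ve$. Lemma~\ref{lem:stability} applies with $\xi_t=z_t(p_t-A_t)$ and $b_t=z_t(\hat p_t-p_t)$. Since $\E\sum_{i,t}p_{i,t}\le n$, we have $V\le n/\ve^2$. Also $\rms\beta\le n\delta/\ve$. Finally,
\[
n\hat S^q-F_S(w)=\sum_{t,i}\zeta_{i,t}Y_i(t)\big\{(A_{i,t}-p_{i,t})+(p_{i,t}-\hat p_{i,t})\big\}
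\]
has $L^2$ norm at most $(T/\ve)(\sqrt{\kappa n}+n\delta)$. Adding these bounds to \eqref{eq:trial} gives the result.
\end{proof}

\section{Appendix to Section~\ref{sec:limits}}\label{app:lower}

\subsection{Common constructions}

\begin{lem}[Two priors]\label{lem:test}
Suppose that two priors on populations induce laws of the data at total variation distance at most $1/8$. Suppose that the estimand is at most $\theta_0$ with probability at least $7/8$ under one prior, and at least $\theta_0+\Delta$ with probability at least $7/8$ under the other. Then every estimator has maximal expected absolute error at least $\Delta/8$.
\end{lem}

\begin{proof}
The test that compares the estimator with $\theta_0+\Delta/2$ has error probabilities summing to at least $7/8$. Under one of the priors, the estimation error is thus at least $\Delta/2$ with probability at least $(7/8-2/8)/2\ge1/4$.
\end{proof}

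\paragraph{Cells.} Let $1\le h\le r/2$ be integers. A \emph{cell} with sign $\sigma\in\{-1,1\}$ consists of $2r$ patients with identical histories at round 1. A uniformly random subset of size $r+\sigma h$ is \emph{active}. This status appears in the history from round 2 onward, and inactive patients are never admissible. The outcome of a cell patient after any transplant is zero.

\paragraph{Relays.} A \emph{relay} with integer threshold $a\ge0$ is a priority round with supply $a+B$. Its admissible patients are a specified \emph{pool}, ranked first, and a new group of $B$ patients, ranked last. If $P$ members of the pool are still waiting, the number of new patients left unserved is
\begin{equation}\label{eq:relay}
\min\{B,(P-a)_+\}.
\end{equation}
The relay is \emph{scored} if its new patients have outcome one when transplanted in this round and zero otherwise.

\paragraph{The observed allocation.} Nobody is admissible for the target in round 1. In the data, each cell patient is transplanted in that round with probability $1-8\ve$. In later rounds, each admissible patient still waiting is transplanted with probability $1/2$. All draws are independent, and there are no other transplants.

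In the constructions below, each patient is admissible at most three times, so Assumptions~\ref{ass:ign}--\ref{ass:pos} hold. Histories record the group to which a patient belongs, and everything except the active sets is fixed and known. Unused patients are never admissible, and unused rounds admit nobody. Given the signs, the data of different cells are independent, and are independent of the remaining data.

\begin{lem}[One cell]\label{lem:cell}
The laws of the data of a cell under $\sigma=1$ and $\sigma=-1$ are at total variation distance at most $23h\sqrt{\ve/r}$.
\end{lem}

\begin{proof}
Let $\omega=8\ve\le1/2$. The numbers of active and inactive patients who remain after round 1 are independent, with laws $\Bin(r+\sigma h,\omega)$ and $\Bin(r-\sigma h,\omega)$. By exchangeability, the law of the data given these two numbers does not depend on $\sigma$.

By unimodality, the distance between $\Bin(k+1,\omega)$ and $\Bin(k,\omega)$ is $\omega$ times the largest atom of $\Bin(k,\omega)$. That atom is at most $\{k\omega(1-\omega)\}^{-1/2}$. For $k\ge r/2$, the distance is therefore at most $\sqrt{32\ve/r}$. Changing the sign takes $4h$ such steps, and $4\sqrt{32}\le23$.
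\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the following case of a theorem of \citet{paturi1992}. There is an absolute $\gamma\in(0,1)$ such that, for every even $L\ge2$, no real polynomial of degree at most $\gamma L$ approximates the $\{0,1\}$-valued majority function on $\{-1,1\}^{L-1}$ uniformly within $1/3$. The passage to priors is a standard duality \citep[see][]{bogdanov2016}.

\begin{lem}\label{lem:moments}
For even $L\ge2$, there are laws $\mu_0,\mu_1$ on $\{-1,1\}^L$ that agree on every set of at most $\gamma L$ coordinates and satisfy $\E_{\mu_1}\Sigma_+-\E_{\mu_0}\Sigma_+\ge2/3$, where $\Sigma=\sigma_1+\dots+\sigma_L$.
\end{lem}

\begin{proof}
Suppose a polynomial $f$ of degree at most $\gamma L$ were uniformly within $1/3$ of $\Sigma_+$. Then $\{f(\cdot,1)-f(\cdot,-1)\}/2$ would be within $1/3$ of majority on the first $L-1$ coordinates, which is impossible. By duality, there is a signed measure $\nu$ of $\ell_1$ norm one that annihilates all such polynomials and has $\int\Sigma_+\,d\nu\ge1/3$. It annihilates constants, so $\nu=(\mu_1-\mu_0)/2$ for two probability measures, which have the stated properties.
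\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: two indistinguishable priors.} Let $m=\lfloor(\tau-1)/2\rfloor$ and $N=Km$, and let $L$ be the smallest even integer with $2^L\ge8N$. Set
\[
\alpha=4^{-1/\gamma},\qquad r=\Big\lfloor\frac n{4NL}\Big\rfloor,\qquad h=\Big\lfloor\frac\alpha{23}\sqrt{\frac r\ve}\Big\rfloor .
\]
Taking $C$ large makes $r\ve$ exceed any prescribed constant. Then $1\le h\le r/2$ and $h\asymp\sqrt{n/(NL\ve)}$, with absolute implied constants.

Form $N$ blocks of $L$ cells each, using at most $n/2$ patients. Under prior $j\in\{0,1\}$, the sign vectors of the blocks are independent with law $\mu_j$.

By Lemma~\ref{lem:cell}, the law of the data of a cell can be written $(1-\alpha)Q+\alpha Q_\sigma$, where $Q$ does not depend on $\sigma$. The data of a block can thus be generated by revealing each sign independently with probability $\alpha$ and then randomizing. The two priors give the same law when at most $\gamma L$ signs are revealed. More are revealed with probability at most $2^L\alpha^{\gamma L}=2^{-L}$. Over all blocks, the total variation distance is at most $N2^{-L}\le1/8$.

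\emph{Step 2: the shortage.} In rounds $2,\dots,m+1$, the target serves $K$ blocks per round. The active patients of each block form one queue, with supply $Lr$. Block $b$ has $Lr+h\Sigma_b$ active patients, so the total left unserved is
\[
D=h\sum_{b=1}^N(\Sigma_b)_+ .
\]
The means of $D$ under the two priors differ by at least $2Nh/3$, and its variance is at most $Nh^2L^2$. For $C$ large, Chebyshev's inequality shows that $D$ is within $Nh/6$ of its mean with probability at least $1-36L^2/N\ge7/8$. Let $a$ be the integer part of $\E_0D+Nh/6$. Then $D\le a$ under prior 0 and $D\ge a+Nh/3$ under prior 1, each with probability at least $7/8$.

\emph{Step 3: mortality.} Allocate no further organs. Let $Y_i(\infty)=0$ for active patients and $Y_i(\infty)=1$ for all others. Then $nM^q=D$, and Lemma~\ref{lem:test} applies with
\[
\Delta=\frac{Nh}{3n}\asymp\sqrt{\frac{K\tau}{n\ve\log(K\tau)}}.
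\]

\emph{Step 4: survival.} Instead, append $m$ scored relays with $B=\lfloor n/(2m)\rfloor$, and set all other outcomes to zero. The first relay has the active patients as its pool and threshold $a$. Each later relay has the new group of the preceding relay as its pool and threshold zero. By \eqref{eq:relay}, every relay leaves $\min\{B,(D-a)_+\}$ new patients unserved. Hence
\[
nS^q=m\big(B-\min\{B,(D-a)_+\}\big).
\]
Lemma~\ref{lem:test} applies with $\Delta=(m/n)\min\{B,Nh/3\}$, which has the stated order.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dichotomy}}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:upper} and $T\le\tau$. For part 2, constants depend only on $\phi$ and $\kappa$.

\emph{Step 1: a point of linear gain.} There are $x\le x'$ and $k$ with $\phi_k(x')>\phi_k(x)$. Changing one coordinate at a time, we may assume $x'=x+z_0\mathbf e_j$ for a basis vector $\mathbf e_j$ and some $z_0>0$. The case $j=k$ is allowed. Since $\phi_k(x)<1$, we have $x_k>0$. Thus $\phi_k$ is Lipschitz on $\{y:y_k\ge x_k\}$.

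Choose $\gamma>0$ with $\phi_k(x')-\phi_k(x)>\gamma z_0$. The function $z\mapsto\phi_k(x+z\mathbf e_j)-\gamma z$ attains its minimum on $[0,z_0]$ at some $z^*<z_0$. Replacing $x$ by $x+z^*\mathbf e_j$ and $z_0$ by $z_0-z^*$, we obtain
\begin{equation}\label{eq:gain}
\phi_k(x+z\mathbf e_j)\ge\phi_k(x)+\gamma z\qquad(0\le z\le z_0).
\end{equation}
We still have $\phi_k(x)<1$ and $x_k>0$, so non-wastefulness forces $\|x\|_1>1$. Put $\lambda=\gamma x_k>0$.

\emph{Step 2: an amplifying stage.} Let $b$ be a positive integer and $B=\lfloor bz_0\rfloor$. A stage has two rounds. The first is a class rule with supply $b$. Each class $l$ contains $\lceil bx_l\rceil$ \emph{residents} who have not been admissible before. Class $j$ also contains the new group of the preceding relay, of whom $D\le B$ are still waiting.

The second round is a relay with $B$ new patients. Its pool consists of everyone admissible in the first round except the residents of class $k$. Let $P$ be the number of pool members still waiting. The first round makes $b$ transplants in expectation, so the conditional mean of $P$ given the earlier stages is
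\[
\mu(D)=\sum_l\lceil bx_l\rceil+D-b-\lceil bx_k\rceil\Big\{1-\phi_k\Big(\frac{\lceil bx\rceil+D\mathbf e_j}b\Big)\Big\}.
\]
Rounding moves the argument of $\phi_k$ by at most $K/b$. By \eqref{eq:gain} and the variance bound for the target lottery, there is a constant $C_1>0$ such that
\[
\mu(D)\ge\mu(0)+(1+\lambda)D-C_1,\qquad\Var(P\mid\text{earlier stages})\le C_1b .
\]
Give the relay the threshold $\lceil\mu(0)+g\rceil$, where $g\ge C_1+1$ is chosen below. Let $D'$ be the number of its new patients left unserved. Call the stage \emph{good} if $|P-\mu(D)|\le g$. By \eqref{eq:relay}, a good stage has $D'\ge\min\{B,(1+\lambda)D-3g\}$ and satisfies
\begin{equation}\label{eq:amplify}
D=0\ \Longrightarrow\ D'=0,\qquad
D\ge6g/\lambda\ \Longrightarrow\ D'\ge\min\{B,(1+\lambda/2)D\}.
\end{equation}

\emph{Step 3: an undetectable input.} For a small constant $c_1>0$, set
\[
m=\Big\lceil\frac{\log n}{\log(1+\lambda/2)}\Big\rceil,\quad b=\Big\lfloor\frac{c_1n}m\Big\rfloor,\quad g=\sqrt{20C_1c_1n},\quad r=\Big\lfloor\frac n4\Big\rfloor,\quad h=\Big\lfloor\frac{\sqrt r}{46}\Big\rfloor .
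\]
Use a single cell with sign $\sigma$. By Lemma~\ref{lem:cell} and $\ve\le1/16$, the two laws of the data are at distance at most $1/8$.

Round 2 is a relay with $B$ new patients, the active patients as its pool, and threshold $r-h$. It leaves $D_0=0$ new patients unserved if $\sigma=-1$, and $D_0=\min\{B,2h\}$ if $\sigma=1$. Follow it by $2m$ stages, with outputs $D_1,\dots,D_{2m}$.

Choose $c_1$ small enough that, for all large $n$, we have $2h\ge6g/\lambda$ and at most $n/2$ patients are used outside the cell. This is possible because their number is at most $3c_1n(\|x\|_1+z_0)+2mK$. For large $n$, we also have $g\ge C_1+1$ and $B\ge2h$, since $B$ is of order $n/\log n$.

\emph{Step 4: separation.} By Chebyshev's inequality, all stages are good with probability at least $1-2mC_1b/g^2\ge9/10$. On this event, \eqref{eq:amplify} shows that every $D_l$ is zero if $\sigma=-1$. If $\sigma=1$, it shows that $D_l=B$ for $l\ge m$, because $(1+\lambda/2)^m\ge n$.

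Let the last $m$ relays be scored, and set all other outcomes to zero. Then $nS^q=\E\sum_{l=m+1}^{2m}(B-D_l)$. This is at least $0.9\,mB$ if $\sigma=-1$ and at most $0.1\,mB$ if $\sigma=1$, whatever the active set. Since $mB/n\to c_1z_0>0$, Lemma~\ref{lem:test} bounds the risk below by a positive constant. The construction uses $4m+2$ rounds, which is at most $\tau$ when $n_0\le n\le e^{c\tau}$ and $c$ is small enough.
\end{proof}

\section{Appendix to Section~\ref{sec:bootstrap}}\label{app:bootstrap}

\begin{proof}[Proof of Theorem~\ref{thm:bootstrap}]
The complete records $(H_i,Y_i(\cdot),U_i)$ are i.i.d., with law $P$ and empirical law $\bbP_n$. We treat the random thresholds as an index of an empirical process.

\emph{Step 1: the function class.} For $a\in\R^\tau$, let $J_a$ be a patient's transplant round under thresholds $a$. For a working parameter $\eta=(\alpha,\beta)$, put
\[
p_t(\eta)=Z_t\operatorname{expit}(\alpha_t+\beta^\top X_t),\qquad G_t(\eta)=\prod_{l<t}(1-p_l(\eta)),
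\]
with $p_\infty=1$ and $G_\infty=G_{\tau+1}$. Define the logistic score $\ell_{a,\eta}$ and the vector $f_{a,\eta,c}=(f^0,f^1,\dots,f^\tau)$ by
\begin{gather*}
\ell_{a,\eta}=\sum_{t=1}^\tau\one\{J_a\ge t\}\big(\one\{J_a=t\}-p_t(\eta)\big)(\mathbf e_t,X_t),\\
f^0=\sum_{t\in\{1,\dots,\tau,\infty\}}\frac{\one\{J(c)=J_a=t\}\,Y(t)}{G_t(\eta)p_t(\eta)},\qquad
f^t=\frac{\one\{J(c)=t,\ J_a\ge t\}}{G_t(\eta)}.
\end{gather*}
Let $(a,\eta)$ range over a compact set and $c$ over $\R^\tau$. These functions are finite sums of products of half-line indicators, fixed bounded variables and bounded Lipschitz parametric families. They therefore form a uniformly bounded Donsker class \citep[Section~2.10]{vdvw1996}. They are continuous in $L^2(P)$ with respect to the index, because the logistic variables and the scores have no finite atoms. For the same reason, the $\eta$-derivatives of their means are jointly continuous.

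With $\eta_a=(a,\beta_0)$, integrating over $U$ gives, for \emph{every} $a$,
\begin{equation}\label{eq:means}
P\ell_{a,\eta_a}=0,\qquad Pf_{a,\eta_a,c}=\big(\theta(c),m(c)\big).
\end{equation}
Write $\ell_0$ and $f_0$ for the functions at $(a_0,\eta_{a_0},c_0)$, and $\Lambda$ for $\partial_\eta Pf$ at that point.

Let $\bbQ_n$ be either $\bbP_n$ or its bootstrap version. In both cases $\sqrt n(\bbQ_n-P)$ is asymptotically tight and equicontinuous over the class, under the joint law of the records and the resampling \citep[Theorem~3.6.1]{vdvw1996}. In the next three steps, hats denote quantities computed from $\bbQ_n$.

\emph{Step 2: the regression.} The log-likelihood is concave, and its gradient $\bbQ_n\ell_{a_n,\eta}$ converges in probability to $P\ell_{a_0,\eta}$, uniformly on compact sets. Since $\mathcal I$ is nonsingular, $\hat\eta$ exists with probability tending to one and converges to $\eta_{a_0}$. Equicontinuity and \eqref{eq:means} give
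\[
0=\bbQ_n\ell_{a_n,\hat\eta}=\bbQ_n\ell_0-(\mathcal I+o_p(1))(\hat\eta-\eta_{a_n})+o_p(n^{-1/2}).
\]
Thus $\hat\eta-\eta_{a_n}=\mathcal I^{-1}\bbQ_n\ell_0+o_p(n^{-1/2})$. No rate of convergence of $a_n$ is needed.

\emph{Step 3: the cutoffs.} Let $\hat c_t$ be the highest score among clones with positive weight that are not fully served in round $t$, or $-\infty$ if there is none. Finite scores of different patients are almost surely distinct. So, apart from at most $\tau$ patients and their bootstrap copies, the allocation of the clones is exactly the one given by the cutoffs $\hat c$. These exceptions contribute $O_p(n^{-1}\log n)$ to all averages below, because the weights are $O_p(1)$ and the largest bootstrap multiplicity is $O_p(\log n)$.

The function $m_t$ is continuous, depends only on $c_1,\dots,c_t$, and is nonincreasing in $c_t$. Hence $\dot m(c_0)$ is triangular with strictly negative diagonal. Suppose $\hat c_l\to c_{0,l}$ in probability for $l<t$, and fix $\delta>0$. The weighted fraction of waiting clones with score above $c_{0,t}-\delta$ converges to a limit larger than $\bar s_t$. The fraction above $c_{0,t}+\delta$ converges to a limit smaller than $\bar s_t$. It follows that $\hat c_t\to c_{0,t}$, and that the supply is exhausted with probability tending to one. By induction $\hat c\to c_0$, and
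\[
(\hat S,\bar s)=\bbQ_nf_{a_n,\hat\eta,\hat c}+o_p(n^{-1/2}).
\]

\emph{Step 4: linearization.} By equicontinuity, \eqref{eq:means} and Step 2,
\[
(\hat S,\bar s)=\big(\theta(\hat c),m(\hat c)\big)+\bbQ_n\big(f_0-Pf_0+\Lambda\mathcal I^{-1}\ell_0\big)+o_p(n^{-1/2}).
\]
The last $\tau$ coordinates give $\hat c-c_0=O_p(n^{-1/2})$. Put $\lambda^\top=\dot\theta(c_0)\dot m(c_0)^{-1}$. Multiplying by $(1,-\lambda^\top)$ removes the first-order term in $\hat c-c_0$ and leaves
\[
\hat S-\theta(c_0)=\bbQ_n\psi+o_p(n^{-1/2}),\qquad
\psi=(1,-\lambda^\top)\big(f_0-Pf_0+\Lambda\mathcal I^{-1}\ell_0\big).
\]
The function $\psi$ is bounded and centered. Parts 1 and 2 follow, with $v=P\psi^2$, from the central limit theorem for a mean and its bootstrap version. The bootstrap law given the complete records depends only on the observed data.

\emph{Step 5: the sampled population.} Repeat Steps 3 and 4 for the unweighted list, with $f$ replaced by
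\[
\bar f_c=\big(Y(J(c)),\one\{J(c)=1\},\dots,\one\{J(c)=\tau\}\big).
\]
This gives $S^q-\theta(c_0)=\bbP_n\bar\psi+o_p(n^{-1/2})$, where $\bar\psi=(1,-\lambda^\top)(\bar f_{c_0}-P\bar f_{c_0})$. Given $(H,Y(\cdot))$, the conditional mean of $f_0$ is $\bar f_{c_0}$ and that of $\ell_0$ is zero. Hence $\bar\psi=\E[\psi\mid H,Y(\cdot)]$, and part 3 holds with $v'=P(\psi-\bar\psi)^2=v-P\bar\psi^2\le v$.
\end{proof}

\end{document}
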